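\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oF}{\overline{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{Fully Adaptive Programming of Noisy Memory Cells}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many bits can be stored in noisy memory cells when no restriction is placed on the programming algorithm. The programmer verifies every attempt without error, and may return to any cell on the basis of what it has seen in all the cells. The average and maximum numbers of attempts per cell are constrained. We prove an upper bound on the capacity of every finite cell, given by a concave maximization over the policies of one cell. The bound is the exact capacity of all two-level cells, including cells with hidden parameters or with error probabilities that change between attempts. It is also exact for multilevel cells whose level can only be raised, by a fixed sequence of noisy pulses. For the BSC with crossover probability $0<p<1/2$, at most $T$ attempts and no average constraint, the gap to one bit is $p^T(\log T+\log\log T+O(1))$, whereas cell-by-cell programming leaves a gap of order $Tp^T$. Finally, we show that some assumption on the cell is necessary. There are multilevel cells for which the bound is not attained and the capacity is not even additive.
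\end{abstract}

\section{Introduction}\label{sec:intro}

Writing to a flash, phase-change or resistive memory cell is a random operation. The controller therefore reads the cell after each attempt and decides whether to try again. Additional attempts improve the content of the memory, but they take time and wear the cells. A basic question is how much information can be stored with a given budget of attempts.

This question has mostly been studied for algorithms that finish one cell before moving to the next. Rewritable channels of this kind were analyzed in~\cite{LFMS14}, and for discrete alphabets by Bunte and Lapidoth~\cite{BL10,BL11}. The programming of a single flash cell was studied in~\cite{JLB12}. Horovitz, Yaakobi, En Gad and Bruck~\cite{HYEB} bounded the average number of attempts by $D$ and the maximum number by $T$. They optimized over mixtures of the schemes that rewrite a cell until it is correct or a quota is used up, for the binary symmetric channel (BSC), the erasure channel and the $Z$ channel. They left multilevel cells and parallel programming open.

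A controller need not treat the cells separately. After a failure in one cell it can switch to another representation of the same message and rewrite other cells. The closest earlier result on such algorithms is due to Weissman~\cite{W10}, who found the capacity when there are exactly two passes over the memory and the second may depend on the entire outcome of the first. For cells with a hidden state, lower bounds based on an estimation phase followed by Gel'fand--Pinsker coding~\cite{GP80} were given in~\cite{VTLF14}. We know of no earlier determination of the capacity over all algorithms, in which the order of the attempts is also adaptive.

This is the problem studied here. Our answer is expressed through a randomized policy for a single cell. Let $Y$ be the final level of the cell, $v$ a history of attempts and outcomes, $P(v)$ its probability, and $A$ the decision taken next. We prove that for every finite cell the capacity is at most
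\begin{equation}\label{eq:intro}
\max_{P}\ \sum_v P(v)\,I(A;Y\mid v),
\end{equation}
where the maximum is over the policies that meet the constraints. Our main result, Theorem~\ref{thm:main}, is that \eqref{eq:intro} equals the capacity of every two-level cell, and of every multilevel cell that is raised by a fixed sequence of noisy pulses. In particular, it gives the capacity of the BSC and of the $Z$ channel for all $D$ and finite $T$, also when the error probabilities vary between attempts. The capacity is approached by parallel passes whose number does not depend on the size of the memory. This number may exceed $T$, although no cell receives more than $T$ attempts.

One consequence concerns channels with a state $S$ that is known in advance to the encoder. Feedback does not increase their capacity~\cite{MW06}. We show that when the output is binary, feedback together with a free order of writing raises the capacity to $\max I(X;Y|S)$, as if the decoder knew the state. Yao and Jafar~\cite{YJ25} reached the same value, for all finite alphabets, with non-signaling correlations shared by the two ends. Our schemes use no shared resource.

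We also prove that \eqref{eq:intro} cannot be the answer for all cells. For a certain multilevel cell with a state it exceeds the capacity by an arbitrarily large amount. Moreover, two memories that are programmed jointly can hold more than the sum of their capacities.

The model is defined in Section~\ref{sec:def}. The upper bound is proved in Section~\ref{sec:upper}, and matching schemes are built in Section~\ref{sec:ach}. Sections~\ref{sec:bsc} and~\ref{sec:qsc} apply these results to the BSC and to the $q$-ary symmetric channel, and determine when rewriting until success is optimal. General multilevel cells are treated in Section~\ref{sec:multi}, and open questions are listed in Section~\ref{sec:conc}.

\section{Definitions and Basic Properties}\label{sec:def}

A \emph{cell} $C$ is a finite rooted tree whose nodes are programming histories. At every internal node $v$, including the root, there is a nonempty set of \emph{actions}. Action $a$ gives the \emph{outcome} $z$ with probability $W(z|va)>0$, and the cell moves to the child $vaz$. Every leaf $\ell$ has a \emph{level} $y(\ell)$ and a \emph{delay} $d(\ell)\ge0$, which is usually the number of attempts on its path. Since $W$ may depend on the whole history, the definition covers wear and hidden parameters that are independent from cell to cell. Since the level is a function of the history, verification is error-free.

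A \emph{programming scheme} for $n$ cells receives a uniform message $M$ and may use private randomness. At each step it chooses a cell that is not yet at a leaf, and an action for it, as a function of everything observed so far. The outcome is drawn according to $W$, independently of the past. When all the cells are at leaves, a decoder estimates $M$ from their levels $Y^n$ alone. The \emph{average delay} is the expected total delay divided by $n$.

\begin{problem}\label{prob:main}
Given $C$ and $D$, find the capacity $F(C,D)$. This is the supremum of the rates $R$ such that, for every $\epsilon>0$ and all large $n$, there is a scheme with at least $2^{nR}$ messages, error probability at most $\epsilon$, and average delay at most $D+\epsilon$.
\end{problem}

We assume that $D$ is at least the smallest possible expected delay of a cell, and write $F(C)$ when the average delay is unconstrained. Logarithms are in base 2 and $h$ is the binary entropy function. We use three families of cells.
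\begin{itemize}
\item A \emph{two-level cell} is any cell whose levels belong to $\{0,1\}$.
\item In an \emph{incremental cell} every node $v$ has an integer level $y(v)$. Each internal node has the action \emph{stop}, which leads to a leaf of level $y(v)$. It has at most one other action, \emph{pulse}, which leads to nodes of level at least $y(v)$. A pulse may fail or overshoot, with probabilities that depend on the history. This models a flash cell that is programmed by a prescribed pulse train.
\item The \emph{symmetric cell} $S_q(p,T)$, $0<p\le1-1/q$, has $q$ levels. An attempt to write $x$ has delay 1. It leaves the cell at level $x$ with probability $1-p$, and at each other level with probability $p/(q-1)$. After an attempt one may stop or, if fewer than $T$ attempts were made, write any value. At the root one may also \emph{skip} the cell, which ends its programming at a uniformly random level with delay 0.
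\end{itemize}
Thus $S_2(p,T)$ is the BSC with maximum delay $T$, and skipping represents the unprogrammed cells of~\cite{HYEB}. If a scheme for a symmetric cell has rate $R$ and average delay $D'$, then using it on part of the memory and ignoring the rest gives
\begin{equation}\label{eq:share}
F(S_q(p,T),D)\ge\min\{R,\ D\cdot R/D'\}.
\end{equation}

For a distribution $P$ on the leaves, let $P(v)$ be the probability that the path visits $v$, and $P(va)$ the probability that it takes action $a$ there. We call $P$ a \emph{policy} if $P(vaz)=P(va)W(z|va)$ for all $v,a,z$. The policies form a polytope. They are exactly the distributions obtained by programming one cell with a randomized rule.

Let $V\sim P$, $Y=y(V)$ and $D(P)=\E\, d(V)$. We write $P(v,y)$ and $P(va,y)$ for joint probabilities with the event $Y=y$, and define
$$Q(z|va,y)=\frac{P(vaz,y)}{P(va,y)},$$
with $0/0=0$. This is the law of the outcome as seen by someone who knows the final level. Let $W(v)$ and $Q_y(v)$ be the products of the terms $W(\cdot|\cdot)$ and $Q(\cdot|\cdot,y)$, respectively, along the path to $v$. Denote the next action by $A$ and the next outcome by $Z$. The \emph{loss} and the \emph{rate} of $P$ are
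$$L(P)=\sum_{v,a}P(va)\,I(Z;Y\mid va),\qquad R(P)=H(Y)-L(P),$$
and we set
$$\oF(C,D)=\max\{R(P):\ P\text{ is a policy},\ D(P)\le D\}.$$

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item $L(P)=\E\log\frac{Q_Y(V)}{W(V)}$ and $R(P)=\sum_vP(v)I(A;Y\mid v)$.
\item If $Q'\ge0$ and $\sum_zQ'(z|y)\le1$ for all $y$, then $I(Z;Y\mid va)\ge\E\big[\log\frac{Q'(Z|Y)}{W(Z|va)}\,\big|\,va\big]$.
\item $R$ is continuous and concave on the set of policies.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $I(Z;Y|va)=\E[\log(Q(Z|va,Y)/W(Z|va))\mid va]$. This gives the first identity, and claim 2 follows from the nonnegativity of relative entropy. Along the path to $V$, the product of the ratios $P(Y|va)/P(Y|v)$ and $P(Y|vaz)/P(Y|va)$ telescopes to $1/P(Y)$. Taking expected logarithms gives $\sum_vP(v)I(A;Y|v)+L(P)=H(Y)$. Lastly,
$$R(P)=H(Y)+\sum_{v,a}P(va)H(Z|Y,va)-\sum_{v,a}P(va)H(W(\cdot|va)).$$
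The last sum is linear in $P$. The other terms are continuous, and they are concave by the log-sum inequality.
\end{proof}

Hence $\oF$ is the quantity in~\eqref{eq:intro}. It involves no auxiliary random variable and can be computed by concave maximization. Table~\ref{tab:not} collects the notation.

\begin{table}[h]
\centering
\caption{Main notation.}\label{tab:not}
\begin{tabular}{|l|l|}
\hline
$v,\ a,\ z$ & A history, an action, an outcome\\ \hline
$W(v),\ Q_y(v)$ & Product of the outcome probabilities on the path to $v$, without and with conditioning on $Y=y$\\ \hline
$D(P),\ L(P),\ R(P)$ & Average delay, loss and rate of the policy $P$\\ \hline
$F(C,D)$ & Capacity over all programming schemes\\ \hline
$\oF(C,D)$ & Largest rate of a policy with average delay at most $D$\\ \hline
\end{tabular}
\end{table}

\section{An Upper Bound for All Cells}\label{sec:upper}

The order in which a scheme visits the cells is random, and describing it could take about $n\log n$ bits. The proof below never describes the order. It recovers it by running the scheme again.

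\begin{theorem}\label{thm:upper}
For every cell $C$ and every $D$, $F(C,D)\le\oF(C,D)$.
\end{theorem}
\begin{proof}
Consider a scheme with private randomness $\Omega$, and let $V_i$ be the final leaf of cell $i$. Let $P$ be the average of the laws of $V_1,\dots,V_n$. Every outcome is drawn from $W$ independently of the past, so $P$ is a policy. Moreover, $D(P)$ is the average delay of the scheme. Define $Q$ from this $P$.

Fix the values of $M$ and $\Omega$. The scheme is now a deterministic decision tree, and a run is determined by the tuple $\ell^n$ of leaves at which it ends. The probability of this run is $\prod_iW(\ell_i)$, and therefore
$$H(V^n\mid M,\Omega)=-\sum_i\E\log W(V_i).$$
Now fix also a vector $y^n$. In the same decision tree, give the outcome $z$ of action $a$ at node $v$ of cell $i$ the weight $Q(z|va,y_i)$. The weights leaving each vertex sum to at most 1. Hence the sum of $\prod_iQ_{y_i}(\ell_i)$ over all runs is at most 1. By the nonnegativity of relative entropy,
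$$H(V^n\mid Y^n,M,\Omega)\le-\sum_i\E\log Q_{Y_i}(V_i).$$
Since $Y^n$ is a function of $V^n$, subtraction and Lemma~\ref{lem:basic} give
$$H(Y^n\mid M)\ge H(Y^n\mid M,\Omega)\ge\sum_i\E\log\frac{Q_{Y_i}(V_i)}{W(V_i)}=nL(P).$$
By the concavity of entropy, $H(Y^n)\le nH(Y)$, where $Y$ is distributed according to $P$. Thus $I(M;Y^n)\le nR(P)$. The theorem follows from Fano's inequality, since $R$ and $D$ are continuous on a compact set.
\end{proof}

\begin{remark}\label{rem:add}
Let $C_1\times C_2$ be a pair of cells regarded as one cell. Its actions are those of the two components in any order, and its level is the pair of levels. The same proof, with one averaged policy for each kind of cell, gives $F(C_1\times C_2)\le\oF(C_1)+\oF(C_2)$. So the capacity is additive for cells that attain the bound.
\end{remark}

\section{Two-Level Cells and Incremental Cells}\label{sec:ach}

In this section we show that the bound is attained. We first give a coding lemma for parallel passes, and then arrange the passes so that the lemma yields the rate $R(P)$.

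A \emph{schedule} with $K$ passes is a process $V_0,U_1,V_1,\dots,U_K,V_K$ of the following form. Here $V_k$ is the node of one cell after pass $k$, and $V_0$ is the root. The variable $U_k$ takes finitely many values and is drawn from a distribution that depends on $(U^{k-1},V_{k-1})$. Then a fixed function of $(U^k,V_{k-1})$ either leaves the cell alone or applies one action to it, and the resulting node is $V_k$. We require that $V_K$ be a leaf and that $Y=y(V_K)$ be a function of $U^K$.

The next lemma repeats Gel'fand--Pinsker coding in every pass, as was done for two passes in~\cite{W10}.

\begin{lemma}\label{lem:code}
For every cell and every schedule with $\E\, d(V_K)\le D$,
$$F(C,D)\ge H(Y)-\sum_{k=1}^KI(U_k;V_{k-1}\mid U^{k-1}).$$
\end{lemma}
\begin{proof}
We use typicality as in~\cite{EK11}, so typical sequences contain no symbol of probability zero. Fix $\delta>0$ and put $R_k=I(U_k;V_{k-1}|U^{k-1})+\delta$. For each message, independently, draw a tree of codewords. Below each sequence $(u_1^n,\dots,u_{k-1}^n)$ of codewords there are $\lceil2^{nR_k}\rceil$ independent codewords $u_k^n$, generated letter by letter from the law of $U_k$ given $U^{k-1}$.

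In pass $k$ the programmer knows the nodes $v_{k-1}^n$ of all the cells. Among the children of its previous choices, it picks a $u_k^n$ for which $(u_1^n,\dots,u_k^n,v_{k-1}^n)$ is typical. It then applies the prescribed actions. If there is no such codeword, it finishes the cells arbitrarily.

Given the previous choices, the candidates are independent of $v_{k-1}^n$. Their rate exceeds $I(U_k;V_{k-1}|U^{k-1})$, so by the covering lemma~\cite[Lemma~3.3]{EK11} a typical one exists with probability tending to 1. The outcomes in different cells are independent, so by the conditional typicality lemma~\cite[Sec.~2.5]{EK11} the tuple $(u_1^n,\dots,u_k^n,v_k^n)$ is also typical with probability tending to 1. The typicality parameter is increased at each of these $2K$ steps, and its last value can be as small as we wish.

Thus, with probability tending to 1, all the cells end at leaves, their total delay is at most $n(D+\delta)$, and $Y^n$ is the typical word determined letter by letter by the chosen branch. The decoder looks for the unique message that has a branch determining $Y^n$. A branch of another message determines a word that is independent of $Y^n$ and i.i.d.\ with the law of $Y$. This word equals a given typical word with probability at most $2^{-n(H(Y)-\delta)}$. So the error probability vanishes if $R+\sum_kR_k<H(Y)-\delta$.

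Fix codebooks for which the probability of any of these failures vanishes. As the delay of a cell is bounded, the average delay is at most $D+\delta+o(1)$. Letting $\delta\to0$ completes the proof.
\end{proof}

The obvious schedule for a policy announces the next action in $U_k$. This is wasteful, since the action reveals information about earlier outcomes. We will instead let the variables $U_k$ reveal the final level gradually, and postpone each action until it has become certain. Gradual revelation of a bit is familiar from interactive source coding and information complexity~\cite{MI13,BGPW13}.

Fix a policy $P$, and delete the nodes and actions of probability zero. A \emph{front} is a set $\Phi$ of nodes obtained from the root by repeatedly replacing an internal node $v$ with the children $\{vaz\}_z$ of one action $a$. A \emph{batch} $B$ on $\Phi$ consists of a number $w_y\ge0$ for each level $y$, and a number $\alpha_{va}\ge0$ for each internal $v\in\Phi$ and each action $a$ at $v$, such that
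\begin{align}
\sum_a\alpha_{va}P(va,y)&=w_yQ_y(v)&&\text{for all internal }v\in\Phi\text{ and all }y,\label{eq:B1}\\
\sum_{v\in\Phi}Q_y(v)&=1&&\text{whenever }w_y>0.\label{eq:B2}
\end{align}
A batch will describe the cells that share one value of $U^k$. The \emph{mass} of $v\in\Phi$ is
$$\mu_B(v)=\sum_yw_yQ_y(v).$$
An internal node $v\in\Phi$ is \emph{live} if some $\alpha_{va}$ is positive, which by~\eqref{eq:B1} is equivalent to $\mu_B(v)>0$. The batch is \emph{ready} if at some node exactly one $\alpha_{va}$ is positive. It is \emph{finished} if no node is live and exactly one $w_y$ is positive. The next lemma is the only place where the type of the cell is used.

\begin{lemma}\label{lem:split}
In a two-level cell or an incremental cell, every batch is a finite sum of batches on the same front, each of which is ready or finished.
\end{lemma}
\begin{proof}
Nonnegative summands inherit~\eqref{eq:B2}, so only~\eqref{eq:B1} needs to be checked. If no node is live, then $w_yQ_y(v)=0$ for all internal $v\in\Phi$ and all $y$. In this case we take one finished batch for each positive $w_y$. It remains to treat a batch that has $N\ge1$ live nodes, each with at least two positive numbers $\alpha_{va}$.

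\emph{Two-level cells.} Regard~\eqref{eq:B1} as a homogeneous linear system in the positive coordinates of the batch, with the other coordinates held at zero. Let $r\in\{1,2\}$ be the number of positive $w_y$. There are at least $2N+r$ unknowns. The equations of a node $v$ that is not live are trivial, since $Q_y(v)=0$ whenever $w_y>0$. The equations of a level with $w_y=0$ are also trivial, since then $P(va,y)=0$ whenever $\alpha_{va}>0$. At most $rN$ equations remain, so the solution space has dimension at least
$$(2-r)N+r\ge2.$$
Take a plane of solutions through the batch. It meets the nonnegative orthant in a cone with two boundary rays, and on each ray some unknown vanishes. The batch is therefore a sum of two batches with fewer positive coordinates, and we conclude by induction on the number of positive coordinates.

\emph{Incremental cells.} Here both actions have a positive $\alpha$ at every live node. Denote the stop action by $s$, and let $j$ be the lowest level of a live node. For a live $v$ of level $j$, equation~\eqref{eq:B1} gives $w_jQ_j(v)\ge\alpha_{vs}P(vs)>0$. Let $\theta$ be the minimum of $\alpha_{vs}P(vs)/Q_j(v)$ over these nodes, so that $0<\theta\le w_j$. Define $B'$ by
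$$w'_j=\theta,\qquad\alpha'_{vs}=\theta\, Q_j(v)/P(vs)\quad\text{for the live nodes $v$ of level $j$},$$
with all other coordinates zero.

Equation~\eqref{eq:B1} holds for $B'$ at the live nodes of level $j$. Any other internal $v\in\Phi$ is either not live or has a level above $j$. In both cases the left side of~\eqref{eq:B1} for $B$ vanishes at $y=j$, so $Q_j(v)=0$. Hence $B'$ is a batch, and it is ready. The difference $B-B'$ is nonnegative. At a node attaining $\theta$ only its pulse coordinate is positive, so it is ready too.
\end{proof}

\begin{lemma}\label{lem:sched}
For every policy $P$ of a two-level cell or an incremental cell, there is a schedule with $V_K\sim P$ and
$$\sum_{k=1}^KI(U_k;V_{k-1}\mid U^{k-1})=L(P).$$
One may take $K$ to be the number of internal nodes plus one.
\end{lemma}
\begin{proof}
For a batch $B$ on $\Phi$, define a measure $\nu_B$ on the leaves as follows. If $\ell\in\Phi$ then $\nu_B(\ell)=\mu_B(\ell)$. If $\ell$ lies below action $a$ of an internal node $v\in\Phi$ then $\nu_B(\ell)=\alpha_{va}P(\ell)$. Otherwise $\nu_B(\ell)=0$. Both $\mu_B$ and $\nu_B$ are linear in $B$. We build the schedule together with a batch $B(u^k)$ for each value $u^k$, in such a way that
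\begin{equation}\label{eq:inv}
\Pr(U^k=u^k,V_k=v)=\mu_{B(u^k)}(v),\qquad\sum_{u^k}\nu_{B(u^k)}=P,
\end{equation}
where the mass is zero outside the front. For $k=0$, take the front that consists of the root, with $w_y=P(Y=y)$ and all $\alpha$ equal to 1.

Given $B=B(u^k)$, write $B=\sum_uB_u$ by Lemma~\ref{lem:split}. A finished batch is not split. When $V_k=v$, let $U_{k+1}=u$ with probability $\mu_{B_u}(v)/\mu_B(v)$. Then $\Pr(U^{k+1}=(u^k,u),V_k=v)=\mu_{B_u}(v)$. If $B_u$ is finished, we do nothing and put $B(u^k,u)=B_u$.

Otherwise, write $(w,\alpha)$ for the coordinates of $B_u$, and choose a node $v$ at which only $\alpha_{va}$ is positive. The schedule applies $a$ if the cell is at $v$, and leaves the cell alone if it is elsewhere. To obtain $B(u^k,u)$, replace $v$ in the front by the nodes $vaz$. Give every action at these nodes the number $\alpha_{va}$, and keep the other coordinates.

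We check that this is a batch. At $v$, equation~\eqref{eq:B1} reads $\alpha_{va}P(va,y)=w_yQ_y(v)$. Multiplying by $Q(z|va,y)$ gives
\begin{equation}\label{eq:child}
\alpha_{va}P(vaz,y)=w_yQ_y(vaz),
\end{equation}
which is~\eqref{eq:B1} at the new internal nodes. If $w_yQ_y(v)>0$ then $P(va,y)>0$, so $\sum_zQ(z|va,y)=1$. Thus~\eqref{eq:B2} is preserved.

Summing~\eqref{eq:child} over $y$ shows that the mass of $vaz$ is
$$\alpha_{va}P(vaz)=\mu_{B_u}(v)W(z|va).$$
The right side gives the first part of~\eqref{eq:inv}. The left side shows that $\nu$ has not changed, which gives the second part.

Each step with a ready batch removes an internal node from the front for good. Hence after $K$ steps all the batches are finished. For a finished batch $\nu_B=\mu_B$, so $V_K\sim P$ by~\eqref{eq:inv}. Let $w_y$ be the positive coordinate of $B(u^K)$. For a leaf, $Q_y(\ell)=0$ unless $y(\ell)=y$, so $Y=y$ whenever $U^K=u^K$. By~\eqref{eq:B2}, $\Pr(U^K=u^K)=w_y$. It follows that almost surely
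$$\Pr(V_K\mid U^K)=Q_Y(V_K).$$

The pair $(U^K,V_K)$ determines $V_1,\dots,V_{K-1}$, because the leaf records all the outcomes and $U^K$ determines when each action was taken. Therefore
$$\Pr(U^K,V_K)=W(V_K)\prod_k\Pr(U_k\mid U^{k-1},V_{k-1}).$$
Combining the last two identities with Lemma~\ref{lem:basic},
$$\sum_kI(U_k;V_{k-1}|U^{k-1})=\E\log\frac{\prod_k\Pr(U_k|U^{k-1},V_{k-1})}{\Pr(U^K)}=\E\log\frac{Q_Y(V_K)}{W(V_K)}=L(P).$$
\end{proof}

Theorem~\ref{thm:upper} and Lemmas~\ref{lem:code} and~\ref{lem:sched} now solve Problem~\ref{prob:main} for both families.

\begin{theorem}\label{thm:main}
If $C$ is a two-level cell or an incremental cell, then for every $D$,
$$F(C,D)=\max_{P:\ D(P)\le D}\ \sum_vP(v)\,I(A;Y\mid v).$$
Every smaller rate is achieved with a number of parallel passes that depends only on $C$.
\end{theorem}

\begin{corollary}\label{cor:gp}
Consider a memoryless channel $W(y|x,s)$ with finite input and state alphabets and a binary output. Suppose that the states are i.i.d.\ and known in advance only to the encoder. The encoder uses each of the $n$ positions once, observes each output, and chooses the next position adaptively. The decoder sees the outputs but not the order. Then the capacity is $\max_{P_{X|S}}I(X;Y|S)$.
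\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to the cell whose only first action reveals $S$ and whose second action is $X$.
\end{proof}

For example, let each cell hold a fair random bit that may be tossed again once. This is the BSC with $p=1/2$ and $T=2$. Up to a relabeling of the inputs, it is also the ZS channel of~\cite[Table~II]{SSP24}. Cell-by-cell programming stores $1-h(1/4)\approx0.189$ bits. Two passes store the Gel'fand--Pinsker capacity, which is about $0.272$. By Corollary~\ref{cor:gp}, the capacity over all schemes is $\log(5/4)\approx0.322$.

\begin{corollary}\label{cor:flash}
Let $C$ be an incremental cell in which every pulse strictly raises the level, and let the delay be the number $N$ of pulses. Then
$$F(C,D)=\max_{P:\ D(P)\le D}\ \sum_vP(v)H(A\mid v).$$
If a pulse is available exactly when fewer than $T$ pulses have been applied, then $F(C,D)=\max\{H(N):0\le N\le T,\ \E N\le D\}$, whatever the distributions of the increments.
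\end{corollary}
\begin{proof}
At $v$ the action is stop if and only if $Y=y(v)$, so $I(A;Y|v)=H(A|v)$. Conditioning only on the number of earlier pulses shows that the sum is at most $H(N)$. In the second case, equality holds when $N$ is drawn in advance.
\end{proof}

Thus a flash cell with enough headroom, whose pulses never fail, loses no capacity to overshoot.

\section{The BSC}\label{sec:bsc}

Put $D_T=(1-p^T)/(1-p)$. Within the class of schemes studied in~\cite{HYEB}, the best rate for $S_2(p,T)$ is $\min\{1,D/D_T\}(1-h(p^T))$; see \cite[Corollary~5]{HYEB} and~\cite{BL10}. We first show that for $T\ge2$ this is never the capacity.

We use the following observation. Suppose that a policy writes a value $X$ until it succeeds or the attempts run out. Let $J\in\{1,\dots,T,\infty\}$ be the time of success. Up to this time the actions are determined by $X$ and by the earlier outcomes. By the chain rule, these attempts contribute exactly $I(J;Y|X)$ to the loss.

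\begin{theorem}\label{thm:strict}
For all $0<p\le1/2$, $T\ge2$ and $D>0$,
$$F(S_2(p,T),D)>\min\{1,D/D_T\}\,(1-h(p^T)).$$
\end{theorem}
\begin{proof}
Write a uniform bit $X$ until success, with at most $T$ attempts. If $J=1$, then with probability $\epsilon/(1-p)$ make one more attempt, with the value $1-X$. The average delay is $D_T+\epsilon$, and $\Pr(Y\ne X|J=1)=\epsilon$. The extra attempt contributes $\epsilon h(p)$ to the loss. Hence the rate of the policy is
$$R_\epsilon=1-h\big(p^T+(1-p)\epsilon\big)+(1-p)h(\epsilon)-\epsilon h(p).$$
Since $h(\epsilon)/\epsilon\to\infty$, for small $\epsilon>0$ we have both $R_\epsilon>R_0$ and $R_\epsilon/(D_T+\epsilon)>R_0/D_T$. The claim follows from Theorem~\ref{thm:main} and~\eqref{eq:share}.
\end{proof}

The improvement comes from rewriting cells that are already correct, so that they can compensate for cells that have run out of attempts. Doing this recursively changes the order of magnitude of the gap to one bit, which for cell-by-cell programming is $h(p^T)\sim Tp^T\log(1/p)$. The next theorem is proved in the appendix.

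\begin{theorem}\label{thm:asym}
For fixed $0<p<1/2$ and $T\to\infty$,
$$F(S_2(p,T))=1-p^T\big(\log T+\log\log T+O(1)\big).$$
\end{theorem}

\section{The $q$-ary Symmetric Channel}\label{sec:qsc}

We now remove the maximum delay and study
$$F_\infty(D)=\lim_{T\to\infty}F(S_q(p,T),D),\qquad0<D<1/(1-p).$$
Rewriting a fraction $D(1-p)$ of the cells until they are correct, and skipping the others, gives the rate $D(1-p)\log q$. The question raised in~\cite{HYEB} is whether the budget is better spent on correct cells or on more cells. Over all schemes, the answer changes at a sharp threshold.

\begin{theorem}\label{thm:qsc}
Let $0<D<1/(1-p)$. If $p\le\frac{q-1}{2q-1}$, then $F_\infty(D)=D(1-p)\log q$. If $\frac{q-1}{2q-1}<p\le\frac{q-1}{q}$, then $F_\infty(D)>D(1-p)\log q$.
\end{theorem}
\begin{proof}
Assume first that $p\le(q-1)/(2q-1)$. We apply the second claim of Lemma~\ref{lem:basic}. For an attempt to write $x$, take
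$$Q'(z|y)=W(z|x)\,q^{\one\{z=y\}-\one\{z=x\}}.$$
The sum over $z$ is 1 if $y=x$, and it is $(1-p)/q+2p\le1$ otherwise. A skipped cell contributes $\log q$ to the loss. If $X_t$ and $Z_t$ denote the value and the outcome of attempt $t$, we get
$$L(P)\ge\Big(\Pr(\text{skip})+\E\sum_t\one\{Z_t=Y\}-\E\sum_t\one\{Z_t=X_t\}\Big)\log q.$$
The last outcome of a programmed cell equals $Y$, and each attempt succeeds with probability $1-p$. Hence $L(P)\ge(1-(1-p)D(P))\log q$, and so $R(P)\le D(P)(1-p)\log q$. The first claim now follows from Theorem~\ref{thm:upper}.

For the second claim, let $0<\Delta<p$ and $H_q(x)=h(x)+x\log(q-1)$. The symmetric channel from $X$ to $Z$ is a cascade $X\to X'\to Z$ of two symmetric channels, the second of which has error probability $\Delta$. Consider the following schedule. Let $U_1=X$ be uniform, write it, and observe $Z$. Draw $U_2=X'$ from its conditional law given $(X,Z)$. Write $X'$ until the cell holds it or $T$ attempts have been made. Finally, let $U_K$ be the current level, and stop. The other variables $U_k$ are constant.

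Here $Y$ is uniform and $I(X';Z|X)=H_q(p)-H_q(\Delta)$. The term of $U_K$ in Lemma~\ref{lem:code} is at most $H(Y|X')$, which vanishes as $T\to\infty$. So rates approaching
$$\rho(\Delta)=\log q-H_q(p)+H_q(\Delta)$$
are achieved with average delay at most $D'(\Delta)=1+\Delta/(1-p)$. The function $\rho(\Delta)-D'(\Delta)(1-p)\log q$ vanishes at $\Delta=p$. Its derivative there is $\log\frac{(q-1)(1-p)}{qp}<0$. Thus, for $\Delta$ slightly below $p$, the function is positive and $D'(\Delta)>D$. We conclude by~\eqref{eq:share}.
\end{proof}

For the BSC the threshold is $p=1/3$.

\section{General Multilevel Cells}\label{sec:multi}

The dimension count in Lemma~\ref{lem:split} requires two levels. In this section we show that Theorem~\ref{thm:main} itself fails for general cells. We use two cells whose levels are vectors in $\{0,1\}^m$, with no delay constraint.
\begin{itemize}
\item The cell $C_m$ has one unreliable bit, in the spirit of localized errors~\cite{BGP89}. The first action reveals its position $S$, which is uniform in $\{1,\dots,m\}$. The second action writes a vector, and bit $S$ of this vector is replaced by a fair random bit.
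\item In the cell $C_m'$ the first action chooses a position $s$. The other $m-1$ bits then receive independent fair values, which the programmer observes. The second action sets bit $s$ without error.
\end{itemize}
By Lemma~\ref{lem:basic}, $\oF(C_m)=\max I(X;Y|S)=m-1$. Every policy of $C'_m$ has loss $m-1$, so $F(C_m')\le1$. The counting step in the next proof adapts the order-shattering argument of~\cite{ARS02} to decision trees.

\begin{lemma}\label{lem:rank}
Suppose that a deterministic algorithm brings $n$ cells $C_m$ into a set $G\subseteq(\{0,1\}^m)^n$ with probability at least $3/4$. Then $|G|\ge m^{n/2}/4$.
\end{lemma}
\begin{proof}
We may assume that the algorithm first reads the vector $s$ of unreliable positions. For each $s$, its writes form a complete binary tree of depth $n$ with equally likely leaves. For a vertex $u$ of this tree, let $I(u)$ be the set of unwritten cells. We define a family $\cJ(u)$ of subsets of $I(u)$. At a leaf, $\cJ(u)=\{\emptyset\}$ if the content of the memory is in $G$, and $\cJ(u)$ is empty otherwise. If $u$ writes cell $i$ and has the children $u_0,u_1$, put
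$$\cJ(u)=\cJ(u_0)\cup\cJ(u_1)\cup\{J\cup\{i\}:\ J\in\cJ(u_0)\cap\cJ(u_1)\}.$$
Then $|\cJ(u)|=|\cJ(u_0)|+|\cJ(u_1)|$. So the size of the family $\cJ_s$ at the root is the number of leaves in $G$.

It follows that $\Pr(J\in\cJ_s)\ge3/4$ when $s$ and $J\subseteq\{1,\dots,n\}$ are independent and uniform. Since $\Pr(|J|\ge n/2)\ge1/2$, we can fix a set $J$ with $|J|\ge n/2$ that belongs to $\cJ_s$ for at least a quarter of the vectors $s$.

Regard the levels as vectors in $\mathbb R^m$, with the standard basis $e_1,\dots,e_m$. Let $E$ be the span of the tensors $\bigotimes_{i\in J}y_i$ for $y^n\in G$. To a vertex $u$ attach the tensor $\tau(u)=\bigotimes_{i\in J}t_i$, where $t_i$ is the level of cell $i$ if it has been written, and $t_i=e_{s_i}$ otherwise. We claim that
$$J\cap I(u)\in\cJ(u)\quad\Longrightarrow\quad\tau(u)\in E.$$
This is clear at the leaves. Suppose that $u$ satisfies the hypothesis and writes cell $i$. If $i\notin J$, then some child $u_b$ satisfies the hypothesis, and $\tau(u)=\tau(u_b)$. If $i\in J$, then both children satisfy it. The two possible levels of cell $i$ differ by $\pm e_{s_i}$, so $\tau(u)=\pm(\tau(u_1)-\tau(u_0))$. The claim follows by induction.

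At the root we get $\bigotimes_{i\in J}e_{s_i}\in E$ whenever $J\in\cJ_s$. This gives at least $m^{|J|}/4$ distinct standard basis tensors. Hence $|G|\ge\dim E\ge m^{n/2}/4$.
\end{proof}

\begin{theorem}\label{thm:nonadd}
For every $m\ge2$,
$$F(C_m)\le m-\tfrac12\log m\qquad\text{and}\qquad F(C_m\times C_m')=m.$$
In particular, for $m\ge5$ we have $F(C_m)<\oF(C_m)$ and $F(C_m\times C'_m)>F(C_m)+F(C'_m)$. Both gaps are at least $\frac12\log m-1$.
\end{theorem}
\begin{proof}
Take a scheme for $C_m$ with at least $2^{nR}$ messages and error probability at most $1/8$. Fix its private randomness without increasing the error probability. At least half of the messages are decoded correctly with probability at least $3/4$. Their decoding sets are disjoint, so Lemma~\ref{lem:rank} gives $2^{nR}m^{n/2}/8\le2^{nm}$. This proves the first claim.

One pair of cells, with levels $Y$ and $Y'$, stores a vector $M\in\{0,1\}^m$ as follows. Read $S$ in $C_m$, choose $s=S$ in $C_m'$, and observe the bits $Y'_j$ for $j\ne S$. Write $C_m$ so that $Y_j=M_j\oplus Y'_j$ for $j\ne S$, and observe $Y_S$. Lastly, set $Y'_S=M_S\oplus Y_S$. The decoder outputs $Y\oplus Y'=M$. Thus $F(C_m\times C_m')\ge m$, and Remark~\ref{rem:add} gives equality.
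\end{proof}

\section{Conclusion}\label{sec:conc}

We determined the capacity of two-level cells and of incremental cells over all programming algorithms with error-free verification. It is the largest total information that the decisions of a single-cell policy can carry about the final level. For general multilevel cells this quantity is only an upper bound, and no formula that is additive over cells can give the capacity.

The cells of Section~\ref{sec:multi} are not obtained by rewriting through a fixed memoryless channel. It remains open whether the bound is attained for all such channels with three or more outputs, the erasure channel being the first case. Other open problems are noisy verification and the smallest number of passes needed to reach the capacity.

\appendices
\section{Proof of Theorem~\ref{thm:asym}}

Losses in this appendix are measured in nats. Let $\Lambda_k$ be the least loss of a policy of $S_2(p,k)$ that begins by writing 0. The loss of any policy is the average of its losses given the first action, and skipping has loss $\ln2\ge\Lambda_k$. An equal mixture of an optimal policy and its mirror image makes $Y$ uniform. So Theorem~\ref{thm:main} gives
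\begin{equation}\label{eq:FL}
F(S_2(p,k))=1-\Lambda_k/\ln2.
\end{equation}
Put $\lambda_k=\Lambda_k/p^k$ and $f(j)=(1-p)p^{j-1}$. We must show that $\lambda_T=\ln T+\ln\ln T+O(1)$.

\emph{Upper bound.} Let $\eta_k=p/(8k\ln2k)$. We define policies $\Pi_k$ recursively, and denote by $\sigma_k$ the probability that $\Pi_k$ ends at level 0. The policy $\Pi_k$ writes 0 until success, with at most $k$ attempts. If it succeeds at time $j<k$, then with probability $\eta_k/\sigma_{k-j}$ it continues with the mirror image of $\Pi_{k-j}$. In all other cases it stops. Thus $\Pr(Y=1|J=j)=\eta_k$ for $j<k$, and $\sigma_k\ge(1-p^k)(1-\eta_k)\ge1/4$. In particular, the probabilities of continuing are at most $4\eta_k<1$.

The information $I(J;Y)$ is at most the average relative entropy between the law of $Y$ given $J$ and the Bernoulli law with parameter $\eta_k$. Therefore
$$I(J;Y)\le p^k\ln\frac1{\eta_k}+f(k)\ln\frac1{1-\eta_k}\le p^k\Big(\ln\frac1{\eta_k}+1\Big).$$
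The continuations add at most $4\eta_k\sum_{j<k}f(j)L(\Pi_{k-j})$ to the loss. Hence $u_k=L(\Pi_k)/p^k$ satisfies
$$u_k\le\ln\frac1{\eta_k}+1+\frac1{2k\ln2k}\sum_{i<k}u_i.$$
Choose $c$ such that $\ln(1/\eta_k)+1+c/2\le c\ln2k$ for all $k\ge1$. This is possible since $\ln2>1/2$. By induction $u_k\le c\ln2k$, and so
\begin{equation}\label{eq:up}
\lambda_k\le u_k\le\ln(1/\eta_k)+1+c/2=\ln k+\ln\ln k+O(1).
\end{equation}

\emph{A recursion for the lower bound.} An attempt with the value that the cell already holds flips it with probability $p$. A scheme can imitate this by writing the opposite value with probability $p/(1-p)$, and otherwise doing nothing. Forbidding such attempts therefore does not change the capacity. Since~\eqref{eq:FL} also holds for the restricted cell, it does not change $\Lambda_k$ either.

Consider a policy of the restricted cell that begins by writing 0. Until its first success it can only stop or write 0 again. Let $J$ be the time of the first success, and let $s_t$ be the probability of stopping after $t$ attempts, all of which failed. The ratios $s_t/p^t$ form the distribution of the stopping time when every attempt is forced to fail, so
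$$\sum_{t=1}^Ts_t/p^t=1.$$
Set $\Lambda_0=1$, and define
$$g(j)=f(j)e^{-\Lambda_{T-j}},\qquad x_t=\sum_{j\le t}\big(f(j)-g(j)\big),\qquad G_t=1-\sum_{j\le t}g(j)=p^t+x_t.$$
Apply the second claim of Lemma~\ref{lem:basic} to the attempts up to the first success. For $y=0$ take $Q'=W$. For $y=1$ let attempt $j$ succeed with probability $g(j)/G_{j-1}$ and fail with probability $G_j/G_{j-1}$. The products telescope, so these attempts contribute at least
$$\sum_ts_t\ln\frac{G_t}{p^t}-\sum_{j\le T}\Pr(J=j,Y=1)\Lambda_{T-j}$$
to the loss.

The event $\{J=T,Y=1\}$ is impossible. For $j<T$, the event $\{J=j,Y=1\}$ requires another attempt, with the value 1. Given that this attempt is made, the rest of the policy has loss at least $\Lambda_{T-j}$. So the later attempts make up for the second sum, and we obtain
\begin{equation}\label{eq:rec}
\Lambda_T\ge\min_{1\le t\le T}p^t\ln(1+x_t/p^t).
\end{equation}
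In particular, $\Lambda_T>0$ for all $T$ by induction.

\emph{Solving the recursion.} Let $b=(1-p)/p>1$ and $\beta=(1+b)/2$. Note that $f(j)\Lambda_{T-j}=b\,p^T\lambda_{T-j}$. By~\eqref{eq:up}, uniformly for $t\le T/2$,
$$x_t=(1-o(1))\,b\,p^T\sum_{j\le t}\lambda_{T-j}\qquad\text{and}\qquad x_t/p^t=o(1).$$
So for large $T$, the terms of~\eqref{eq:rec} with $t\le T/2$ are at least $\beta p^T\lambda_{T-1}$. For $t>T/2$ we use $x_t\ge x_{\lfloor T/2\rfloor}$ and the fact that $a\ln(1+x/a)$ increases with $a$. It follows that for all $T\ge T_0$, where $T_0\ge4$ is a constant,
$$\lambda_T\ge\min\Big\{\beta\lambda_{T-1},\ \ln\Big(1+\sum_{j\le T/2}\lambda_{T-j}\Big)\Big\}.$$
Let $\delta=\min\{1,\lambda_1,\dots,\lambda_{T_0}\}>0$. Since $\ln(1+2\delta)\ge\delta$, induction gives $\lambda_T\ge\delta$ for all $T$.

Suppose that $\lambda_T\ge\min\{\beta\lambda_{T-1},\phi(T)\}$ for all large $T$, where $\phi$ is eventually positive and $\phi(T)/\phi(T-1)\to1$. Then $\lambda_T\ge\phi(T)$ for all large $T$. Indeed, this inequality cannot fail from some point on, since $\lambda_T$ would then grow geometrically and overtake $\phi(T)$. Once it holds at a large $T$ it persists, because $\beta\phi(T)\ge\phi(T+1)$.

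Apply this first with $\phi(T)=\ln(1+\delta\lfloor T/2\rfloor)$. It gives $\sum_{j\le T/2}\lambda_{T-j}\ge(T\ln T)/8$ for large $T$. A second application, with $\phi(T)=\ln((T\ln T)/8)$, gives $\lambda_T\ge\ln T+\ln\ln T-\ln8$ for large $T$. Together with~\eqref{eq:FL} and~\eqref{eq:up}, this proves the theorem.\hfill$\square$

\end{document}
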